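\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\mP}{{\mathbb P}}
\newcommand{\ii}{{\rm i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{{\bf 1}}

\begin{document}
\title{A sharp $\log^* n$ bound for solving Schr\"odinger systems with positive kernels from sign-indefinite initial data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Georgiou and Pavon observed numerically that the coupled Lyapunov equations of Gaussian steering can be solved by an iteration started from generic data, without regard to sign. We determine how long the sign-indefinite phase of the same iteration can last for a Schr\"odinger system on $n$ states with a strictly positive kernel. We construct $n\times n$ kernels, with entries arbitrarily close to one, for which a start with independent Cauchy entries stays indefinite for $\log^*n-O(1)$ steps with any prescribed probability below one. Here $\log^*$ is the iterated logarithm. Conversely, for every strictly positive kernel and all positive marginals, such a start becomes sign-definite within $\log^*n+k$ steps except with probability $Ce^{-ck}$, where $C$ and $c$ depend only on the projective diameter of the kernel. Both bounds also hold for positivity improving quantum channels with uniform marginals. In particular, operator scaling of such a channel converges from almost every Hermitian matrix. Two examples show that generic convergence to the positive solution fails for complex data and for three marginals.
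\end{abstract}

\section{Introduction}
Steering a random evolution between two prescribed distributions leads to a {\em Schr\"odinger system}: a forward and a backward linear equation, coupled at the two end points. Such systems are usually solved by propagating one unknown across the interval, enforcing the boundary condition there, and propagating the other one back. The scheme goes back to Fortet \cite{Fortet}. It is Sinkhorn's algorithm on a finite state space \cite{Sinkhorn}, and operator scaling for a quantum channel \cite{Gurvits,GP}; see \cite{Idel} for a survey.

The convergence theory rests on positivity. For strictly positive kernels, each step contracts Hilbert's metric on the positive cone at a rate that does not involve the dimension \cite{Birkhoff,FL,GP}. Recent work gives dimension-free estimates under weaker assumptions \cite{He} and treats unbounded state spaces \cite{DJ}. The Gaussian case is understood in detail through Riccati equations \cite{JMPC,ADM}. In all of these works the iterates are positive vectors, functions or matrices.

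There is evidence that positivity is not the whole explanation. Chen, Georgiou and Pavon \cite{CGP} reduce minimum-energy steering of a linear stochastic system to two coupled Lyapunov equations, whose solutions may be indefinite. They report \cite[Remark 5]{CGP} that the alternating scheme selects the admissible solution from a generic initial matrix, and they suggest a comparison with other Schr\"odinger systems. As we recall below, the Gaussian iteration is a linear contraction in a suitable coordinate, whatever the signature of the data.

Our aim is to find out how much of this survives beyond the Gaussian case. The main result is a lower bound with a matching upper bound. On $n$ states, a random Cauchy start can remain indefinite, and far from the solution, for $\log^*n-O(1)$ steps, even when the positive iteration contracts arbitrarily fast (Theorem \ref{thm:lower}). The dimension-free theory therefore does not extend to indefinite data. On the other hand, $\log^*n+O(1)$ steps suffice, with exponential tails, for all strictly positive kernels of bounded projective diameter (Theorem \ref{thm:upper}). This includes quantum channels with uniform marginals. We know of no published bound, in either direction, on the length of the indefinite phase.

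Several of the tools are classical. Maps that preserve a half-plane and its boundary preserve Cauchy laws \cite{Letac}. Planar Brownian motion is a standard means of estimating conjugate functions \cite{Davis}, and the contraction in Lemma \ref{lem:return} is Hopf's \cite{Hopf}. Lemma \ref{lem:entry} was suggested by Poltoratski's theorem on ratios of Cauchy transforms \cite{Polt}. The mechanism behind $\log^*n$ is that one step typically reduces a small proportion $\beta$ of wrong signs to about $\exp(-\beta^{-c})$, and may do no better.

Section \ref{sec:problem} treats the Gaussian iteration and formulates the problem. The lower bound is proved in Section \ref{sec:lower} and the upper bound in Section \ref{sec:upper}. Section \ref{sec:examples} contains the two examples.

\section{Problem formulation and preliminary analysis}\label{sec:problem}
\subsection{The Gaussian iteration}
Let $\Sigma_0,\Sigma_T>0$ be the end-point covariances. In coordinates where the drift is zero and the controllability Gramian is $I$, one cycle of the iteration in \cite{CGP} is
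\begin{align*}
P(0)&=(\Sigma_0^{-1}-Q(0)^{-1})^{-1},& P(T)&=P(0)+I,\\
Q(T)&=(\Sigma_T^{-1}-P(T)^{-1})^{-1},& Q(0)_{\rm next}&=Q(T)+I.
\end{align*}
Put $S=\Sigma_0^{1/2}\Sigma_T\Sigma_0^{1/2}$, let $D>0$ solve $D^2+D=S$, and set
\[
W=\Sigma_0^{1/2}(I-Q(0)^{-1})\Sigma_0^{1/2}.
\]
The solution $Q_-$ of \cite{CGP}, which gives the optimal feedback, corresponds to $W=D$. The inadmissible solution $Q_+$ corresponds to $W=-I-D$. Substitution gives
\[
W_{\rm next}=(S^{-1}+(I+W)^{-1})^{-1}=S-S(S+I+W)^{-1}S.
\]
For $Z=W+I+D$ this reads $Z_{\rm next}=SD^{-2}Z(D^2+Z)^{-1}S$, so the rank of $Z$ is preserved. If $Z$ is invertible, then
\[
Z_{\rm next}^{-1}=\Theta Z^{-1}\Theta+(I+D)^{-2},\qquad \Theta=D(I+D)^{-1}.
\]
This is a contraction with fixed point $(I+2D)^{-1}$. The computation is a standard one for Riccati equations, cf.\ \cite{Shayman}, and it explains the observation in \cite{CGP}.

\begin{prop}
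If all inverses in the iteration exist, then $W$ converges to $D$ if and only if the initial matrix $Q(0)-Q_+(0)$ is nonsingular.
\end{prop}

\subsection{Classical and quantum Schr\"odinger systems}
We treat two settings together. In each there is a linear map $\cK$ between two algebras of matrices of size at most $n$. Each algebra carries a trace, denoted $\tau$, with $\tau(I)=1$.
\begin{itemize}
\item[i)] {\em Classical systems.} The matrices are diagonal and are identified with vectors. The two traces are the averages with respect to positive probability vectors $p$ and $q$, the marginals. The map is $\cK(Y)_i=\sum_jK_{ij}q_jY_j$, with all $K_{ij}>0$.
\item[ii)] {\em Quantum systems with uniform marginals.} The algebras are full matrix algebras and $\tau$ is the normalized trace. The map is positivity improving: $\cK(Y)>0$ for every nonzero $Y\ge0$.
\end{itemize}
Let $\cK^*$ be the adjoint with respect to the traces. The Schr\"odinger system is $X=\cK(Y)$, $Y^{-1}=\cK^*(X^{-1})$, and the iteration is
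\begin{equation}\label{iter}
X_1=\cK(Y),\qquad X_{r+1}=\cK_r(X_r^{-1}),
\end{equation}
where $\cK_r=\cK^*$ for odd $r$ and $\cK_r=\cK$ for even $r$. Thus one step is one application of the kernel. The {\em projective diameter} of $\cK$ is
\begin{equation}\label{diam}
\Delta=\log\sup\frac{\tau(X\cK(Y))\,\tau(\tilde X\cK(\tilde Y))}{\tau(X\cK(\tilde Y))\,\tau(\tilde X\cK(Y))}<\infty,
\end{equation}
with the supremum over nonzero $X,\tilde X,Y,\tilde Y\ge0$. By Birkhoff's theorem, each step contracts Hilbert's metric on the positive cone by the factor $\tanh(\Delta/4)$. The positive solution is unique up to scale, and positive iterates converge to it projectively \cite{Birkhoff,FL,GP}. Since \eqref{iter} is odd, the same holds for negative definite iterates. For Hermitian $Y$ we therefore define
\[
\nu=\min\{r\ge1\mid X_r>0\mbox{ or }X_r<0\},
\]
with $\nu=\infty$ if there is no such $r$ or if a singular iterate occurs.

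A {\em Cauchy start} is a random matrix $Y=\sum_{j=1}^m\xi_jb_j$, where the $b_j\ge0$ are fixed and nonzero and the $\xi_j$ are independent standard Cauchy variables. A vector with independent standard Cauchy entries is the basic example. If the $b_j$ span the Hermitian elements, then $Y$ has an everywhere positive density.

\begin{problem}\label{problem}
For fixed $\Delta>0$, determine the worst-case size of $\nu$ for a Cauchy start, as a function of $n$.
\end{problem}

The answer involves $\log^*n$, the least number of times that $\log$ must be applied to $n$ to give a number at most $1$.

\subsection{Extension to the upper half-plane}
Write $\re X=(X+X^*)/2$ and $\im X=(X-X^*)/2\ii$. A matrix with definite real or imaginary part is invertible, and
\begin{equation}\label{inv}
\begin{aligned}
\re (X^{-1})&=X^{-1}(\re X)(X^{-1})^*,\\
\im (X^{-1})&=-X^{-1}(\im X)(X^{-1})^*.
\end{aligned}
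\end{equation}
Let $z_1(t),\dots,z_m(t)$ be independent planar Brownian motions started at $\ii$, each stopped on the real axis. Let $\zeta$ be the time at which the last one stops. The $z_j(\zeta)$ are independent standard Cauchy variables. Fix a Hermitian $Y_0$, which is zero for a Cauchy start, and let $X_r(t)$ be the iterates of
\begin{equation}\label{path}
Y(t)=Y_0+\sum_jz_j(t)b_j.
\end{equation}
By \eqref{inv}, $(-1)^{r-1}\im X_r(t)>0$ for $t<\zeta$. Moreover, $\det X_r$ is a rational function of the $z_j$ that is not identically zero, so it is almost surely nonzero at $\zeta$. Hence $X_r(\cdot)$ is continuous on $[0,\zeta]$, and the $X_r(\zeta)$ are the Hermitian iterates that we wish to study.

By It\^o's rule, a scalar holomorphic function of $(z_1(t),\dots,z_m(t))$ is a conformal local martingale, and therefore a time-changed planar Brownian motion \cite[Ch.\ V, \S2]{RY}. We use the following estimates.

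{\em Strip estimates.} Start a planar Brownian motion at height $yM$ in a horizontal strip of width $M$. The probability that its real part increases by $\lambda$ before it leaves the strip is the harmonic measure $\frac2\pi\arctan\frac{\sin\pi y}{\sinh(\pi\lambda/M)}$. This is at most $2e^{-\pi\lambda/M}$. For $y=1/2$ it is at least $e^{-\pi\lambda/M}$.

\section{A lower bound on the length of the indefinite phase}\label{sec:lower}
Consider a classical $n\times n$ system with uniform marginals, and write $K(u,w)$ for the entry that joins two states on opposite sides. The approximation to the end-point coupling at step $r$ is
\[
\pi_r(u,w)=\frac{K(u,w)}{n^2X_r(u)X_{r+1}(w)}.
\]
Its entries sum to one. Let $\|\pi_r\|_1$ be the sum of their absolute values, which equals one for definite iterates.

\begin{thm}\label{thm:lower}
Let $0<\epsilon\le1/2$ and $0<\eta<1$. There is a constant $C=C(\epsilon,\eta)$ such that, for every $n$, some $n\times n$ kernel with entries in $[1-\epsilon,1+\epsilon]$ has the following property. If the marginals are uniform and $Y$ has independent standard Cauchy entries, then with probability at least $1-\eta$,
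\[
X_r\mbox{ has entries of both signs and }\|\pi_r\|_1\ge16^r
\]
for all $1\le r\le\log^*n-C$.
\end{thm}

For these kernels $\tanh(\Delta/4)\le\epsilon$. Thus, from a positive start, the error in Hilbert's metric shrinks by a factor $\epsilon$ at every step.

\begin{IEEEproof}
We arrange the states in layers. On part of each layer, an iterate crosses zero along a fine grid. Its reciprocals then form a harmonic sum that is large enough to cause a crossing on the next layer.

{\em The layers.} Put $R=13/\eta$ and $R_k=4^kR$. The positive part of a Cauchy variable has infinite mean. We can therefore choose a power of two $N$ such that
\begin{equation}\label{base}
\mP\Big(\frac1N\sum_{j=1}^N\max(\xi_j,0)<\frac{16R}{\epsilon}\Big)\le\frac1R
\end{equation}
and $f_0:=2^N\ge\max(4R,96/\epsilon)$. Define
\[
M_k=\lceil\exp(f_k^8)\rceil,\qquad f_{k+1}=f_k(2M_k+1),
\]
so that $f_k\ge R_{k+1}$. Let $I_0=\{1,\dots,N\}$ and let $\cJ_0$ be the family of all its subsets. Recursively, put
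\[
I_{k+1}=\cJ_k\times\{-M_k,\dots,M_k\},
\]
and let $\cJ_{k+1}$ consist of the sets $\{J\}\times\{l,\dots,M_k\}$ with $(J,l)\in I_{k+1}$. Then $|\cJ_k|=f_k$ and $|I_{k+1}|=f_{k+1}$.

Since $f_{k+1}\le\exp(2f_k^8)$, the numbers $s_k=32f_k^8$ satisfy $s_{k+1}\le e^{s_k}$. Take $L=\log^*n-\log^*s_0-1$ and $C=\log^*s_0+2$. We may assume $L\ge2$, since otherwise there is nothing to prove. Then $2f_L^4\le s_L<n$.

{\em The kernel.} Among $I_0,\dots,I_L$, the even layers index columns and the odd layers index rows. For $u\in I_k$ and $(J,l)\in I_{k+1}$ set
\[
K(u,(J,l))=1+\epsilon\,\frac{l}{M_k}\,\one_{\{u\in J\}}.
\]
Add one extra state on each side, and set all remaining entries equal to $1$. Put
\[
\omega=\frac{f_L^4}{n}\Big\lfloor\frac{n}{2f_L^4}\Big\rfloor\in[1/4,1/2].
\]
Spread mass $\omega$ uniformly on $I_0$ and mass $\omega f_k^{-3}$ uniformly on $I_{k+1}$. The extra states receive what is needed to make each side a probability vector. Denote the mass of $u$ by $\mu(u)$.

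Since $N$ and all $f_k$ with $k\le L$ divide $f_L$, each $n\mu(u)$ is an integer. Replacing $u$ by $n\mu(u)$ copies gives an $n\times n$ system with uniform marginals. Its iterates are constant on the copies of each state and depend only on the averages of $Y$ over those copies. These averages are again independent standard Cauchy variables. It thus suffices to study the weighted system.

{\em A tail estimate.} Let $X_0=1/Y$ and $g_k(u)=\mu(u)/X_k(u)$. At time zero in \eqref{path} we have $X_k=\pm\ii\bar X_k$, where $\bar X_k$ is the iterate of the vector of ones, and $2^{-k}\le\bar X_k\le2^k$ by induction. A nontrivial sum $\sum_u\alpha_ug_k(u)$ with $\alpha_u\ge0$ stays in a half-plane and stops on the real axis. Its final law is therefore centered Cauchy, with scale at most $2^k\sum_u\alpha_u\mu(u)$. Splitting general real coefficients by sign, we obtain
\begin{equation}\label{tail}
\mP\Big(\Big|\sum_u\alpha_ug_k(u)\Big|>s\Big)\le\frac{2^{k+1}}{s}\sum_u|\alpha_u|\mu(u).
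\end{equation}

Put $m_k=\sum_ug_k(u)$ and $G_k(J)=\sum_{u\in J}g_k(u)$. For $0\le k<L$ and $w=(J,l)\in I_{k+1}$,
\begin{equation}\label{affine}
X_{k+1}(w)=m_k+\epsilon\,G_k(J)\frac{l}{M_k}+e_k(w),
\end{equation}
where $e_k(w)=\sum_{u\in I_{k+2}}(K(u,w)-1)g_k(u)$ and $e_{L-1}=0$. By \eqref{tail} and a union bound, each of the three inequalities
\[
|m_k|\le R_k,\quad \max_{\cJ_k}|G_k|\le f_kR_k,\quad \max_{I_{k+1}}|e_k|\le\frac1{M_k}
\]
fails with probability at most $2^{1-k}/R$. For the third one, the bound is $2^{k+1}f_{k+1}M_kf_{k+1}^{-3}\le2^{k+1}/f_{k+1}$. Together with \eqref{base}, this shows that with probability at least $1-13/R=1-\eta$ the three inequalities hold for all $k<L$, and
\begin{equation}\label{large}
\epsilon\max_{J\in\cJ_k}|G_k(J)|\ge4R_k
\end{equation}
holds for $k=0$. We now work on this event.

{\em Propagation.} Suppose that \eqref{large} holds for some $k<L$, with maximizer $J$. Write $g=\epsilon G_k(J)$ and $M=M_k$, so that $4R_k\le|g|\le f_k^2$. By \eqref{affine},
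\[
X_{k+1}(J,l)=\frac gM(l-l_*+\theta_l),\qquad |l_*|\le\frac M4,\quad|\theta_l|\le1.
\]
The values at $l=\pm M$ have opposite signs. Let $l_0=\lceil l_*\rceil+2$. For $l=l_0+j$ with $j\ge0$, the bracket lies in $[j+1,j+4]$. Each state of $I_{k+1}$ has mass at least $1/(12f_k^4M)$. Hence, for $J'=\{J\}\times\{l_0,\dots,M\}$,
\[
|G_{k+1}(J')|\ge\frac1{12f_k^6}\sum_{j=0}^{M-l_0}\frac1{j+4}\ge\frac{\log(M/8)}{12f_k^6}\ge\frac{f_k^2}{24}.
\]
Since $f_k\ge96/\epsilon$ and $f_k\ge R_{k+1}$, this gives \eqref{large} for $k+1$.

Thus $X_1,\dots,X_L$ all have entries of both signs. Finally, \eqref{large} implies $\sum_u|g_k(u)|\ge4^{k+1}$, and $K\ge1/2$ then gives $\|\pi_r\|_1\ge16^r$ for $1\le r<L$.
\end{IEEEproof}

\begin{remark}\label{rem:embed}
The map that reads the diagonal of a matrix, applies $K/n$, and returns a diagonal matrix is completely positive and positivity improving. The lower bound on $\nu$ therefore holds for quantum systems too.
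\end{remark}

\begin{remark}
These kernels occur for the linear systems of \cite{CGP}. Let $\Phi$ be the state-transition matrix and $M>0$ the reachability Gramian. Up to positive diagonal factors, the transition density between points $x_i$ and $y_j$ is $\exp(x_i'\Phi'M^{-1}y_j)$. In state dimension $n$, every positive $n\times n$ matrix is obtained from a suitable choice of points.
\end{remark}

\section{A matching upper bound for classical and quantum systems}\label{sec:upper}
We first normalize $\cK$. Replace it by $Y\mapsto U\cK(DYD)U$, where $D=\cK^*(I)^{-1/2}$ and $U$ is a positive multiple of $\cK(I)^{-1/2}$, and replace the start by $D^{-1}YD^{-1}$. The iterates change by congruences, so $\nu$ is unchanged, and Cauchy starts remain Cauchy starts. Taking $\tilde X=I$ and $\tilde Y=I$ in \eqref{diam}, we see that the multiple can be chosen so that
\begin{equation}\label{doeblin}
\delta\,\tau(Z)I\le\cK_r(Z)\le\tau(Z)I\quad\mbox{for all }Z\ge0,
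\end{equation}
with $\delta=e^{-2\Delta}/2$. The bound for $\cK^*$ follows from that for $\cK$ by duality. In particular, $\|\cK_r(Z)\|\le\tau(|Z|)$ for Hermitian $Z$. Unless stated otherwise, constants in this section depend only on $\delta$.

Put $V_r=|\im X_r|$ and $v_r=\tau(V_r)$. The process $v_r(t)$ is a nonnegative local martingale that first vanishes at $\zeta$. By \eqref{doeblin},
\begin{equation}\label{compare}
\delta v_rI\le V_r\le\delta^{-1}v_rI.
\end{equation}
We call $X_r$ {\em $h$-flat} if, for some real $a\ne0$,
\[
I\le a^{-1}\re X_r\le4\delta^{-1}I\quad\mbox{and}\quad v_r\le|a|/h.
\]
We shall alternately run the Brownian motions and increase $r$, in such a way that each increase essentially exponentiates $h$.

Flatness of $X_r$ and of later iterates is unaffected if $X_r$ is multiplied by a nonzero real number or replaced by its adjoint. The latter operation only reflects the planar Brownian motions that we consider. We use both normalizations freely. After a stopping time $\sigma$, probabilities are conditional on the past up to $\sigma$.

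The first lemma controls the spectrum of the real part through scalar holomorphic functions. For real $\gamma\ne0$ let
\[
F_\gamma(X)=\gamma^{-1}\log\tau(e^{\gamma X}),
\]
with the principal branch of the logarithm. Spectral projections are written as indicators.

\begin{lemma}\label{lem:soft}
Let $X=A+\ii V$, with $A$ Hermitian and $\delta vI\le V\le\delta^{-1}vI$. If $|\gamma|v\le\delta^3/10$, then $F_\gamma$ is holomorphic near $X$, and
\[
\frac{\delta v}2\le\im F_\gamma(X)\le\frac{2v}\delta,\qquad|\re F_\gamma(X)-F_\gamma(A)|\le v.
\]
Consequently, for such $\gamma>0$ and all real $s$,
\begin{equation}\label{chernoff}
\begin{aligned}
\tau(\one_{\{A>s\}})&\le\exp\big(\gamma(\re F_\gamma(X)+v-s)\big),\\
\tau(\one_{\{A<s\}})&\le\exp\big(\gamma(s+v-\re F_{-\gamma}(X))\big).
\end{aligned}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $u=|\gamma|v/\delta\le\delta^2/10$. Expand $e^{\gamma A+\ii\gamma V}$ in its Dyson series. The term of order $k$ is an integral, over a simplex of volume $1/k!$, of products
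\[
e^{s_0\gamma A}(\ii\gamma V)e^{s_1\gamma A}\cdots(\ii\gamma V)e^{s_k\gamma A},\qquad\textstyle\sum_js_j=1.
\]
By H\"older's inequality for traces, its trace has modulus at most $\tau(e^{\gamma A})u^k/k!$. Hence
\[
\tau(e^{\gamma X})=\tau(e^{\gamma A})(1+\ii\gamma\bar v+\rho),\qquad|\rho|\le u^2,
\]
where $\bar v=\tau(e^{\gamma A}V)/\tau(e^{\gamma A})\in[\delta v,v/\delta]$. This trace has positive real part, and taking logarithms gives
\[
|F_\gamma(X)-F_\gamma(A)-\ii\bar v|\le3u^2/|\gamma|\le3\delta v/10.
\]
The first assertions follow, and \eqref{chernoff} is then Markov's inequality.
\end{IEEEproof}

Next we show that one step removes a sufficiently small proportion of outlying eigenvalues, whatever their size or sign.

\begin{lemma}\label{lem:repair}
For each $\kappa\ge1$ there is $c=c(\delta,\kappa)>0$ with the following property. Suppose that $\re X_r=A+E$, where $aI\le A\le\kappa aI$ and $a>0$, and that
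\[
0<v_r\le ca,\qquad\tau(\one_{\{|E|>a/2\}})\le(v_r/a)^2.
\]
Then $X_{r+1}$ is $(ca/v_r)$-flat.
\end{lemma}
\begin{IEEEproof}
Take $a=1$, write $v=v_r$, and assume $c\le\delta/2$. Let $\hat X=X_r-E\one_{\{|E|>1/2\}}$. Then $\re\hat X\ge I/2$ and $\|\hat X\|\le\kappa+1$, so \eqref{inv} gives
\[
\re(\hat X^{-1})\ge\frac{I}{2(\kappa+1)^2},\qquad\|\im(\hat X^{-1})\|\le\frac{4v}\delta.
\]
By \eqref{compare}, both $X_r^{-1}$ and $\hat X^{-1}$ have norm at most $1/(\delta v)$. Their difference is $-X_r^{-1}E\one_{\{|E|>1/2\}}\hat X^{-1}$. Its normalized rank, or the mass of its support in the classical case, is at most $v^2$. Thus $\tau(|X_r^{-1}-\hat X^{-1}|)\le2v/\delta$. With $s=\tau(\re(\hat X^{-1}))$, \eqref{doeblin} yields
\[
(\delta s-2v/\delta)I\le\re X_{r+1}\le(s+2v/\delta)I,\qquad v_{r+1}\le6v/\delta.
\]
For small $c$ this is the asserted flatness, with scale $\delta s/2$.
\end{IEEEproof}

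The two lemmas together give the exponential gain.

\begin{lemma}\label{lem:boost}
There is $H_0$ such that the following holds for $h\ge H_0$. If $X_r(\sigma)$ is $h$-flat at a stopping time $\sigma<\zeta$, then there is a stopping time $\sigma'\in[\sigma,\zeta]$ with these properties.
\begin{itemize}
\item[i)] If $\sigma'<\zeta$, then $X_{r+1}(\sigma')$ is $h^{1/3}$-flat. If $\sigma'=\zeta$, then $X_r(\zeta)$ is definite.
\item[ii)] If $n>\exp(h^{1/3})$, then $\sigma'<\zeta$, and $X_{r+1}(\sigma')$ is $\exp(h^{1/3})$-flat with probability at least $1-2h^{-1/2}$.
\item[iii)] If $n\le\exp(h^{1/3})$, then $\sigma'=\zeta$ with probability at least $1-2h^{-1/2}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Normalize so that $a=1$ and $\im X_r>0$. Put
\begin{gather*}
A=\re X_r(\sigma),\qquad E(t)=\re X_r(t)-A,\\
\gamma=\delta^3\sqrt h/10,\qquad F_\pm(t)=F_{\pm\gamma}(X_r(t)-A).
\end{gather*}
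All inequalities below hold for $h$ sufficiently large.

Suppose first that $n>\exp(h^{1/3})$, and let $v_*=\exp(-h^{2/5})$. Let $\sigma'$ be the first time $t\ge\sigma$ at which
\[
v_r\le v_*,\quad\mbox{or}\quad v_r=h^{-1/2},\quad\mbox{or}\quad\max_\pm|\re F_\pm|=1/4.
\]
Clearly $\sigma'<\zeta$, and Lemma \ref{lem:soft} applies on $[\sigma,\sigma']$. Since $v_r(\sigma)\le1/h$, the second alternative has probability at most $h^{-1/2}$. The processes $F_\pm$ start with $|\re F_\pm|\le1/h$ and remain in a strip of width $2/(\delta\sqrt h)$. So the third alternative has probability at most $8\exp(-\pi\delta\sqrt h/16)\le h^{-1/2}$.

Whichever alternative occurs, \eqref{chernoff} gives
\begin{equation}\label{few}
\tau(\one_{\{|E(\sigma')|>1/2\}})\le2e^{-\gamma/8}.
\end{equation}
The right side is at most $v_*^2$. Also, either $v_r(\sigma')\ge v_*$, or $\sigma'=\sigma$ and $E=0$. In both cases Lemma \ref{lem:repair} applies with $\kappa=4/\delta$, and $X_{r+1}(\sigma')$ is $c/v_r(\sigma')$-flat. This number is always at least $c\sqrt h\ge h^{1/3}$. Under the first alternative it is at least $c/v_*\ge\exp(h^{1/3})$.

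If $n\le\exp(h^{1/3})$, repeat the argument with $v_*=0$, using the unweighted normalized trace in the definition of $F_\pm$. The first alternative now means $\sigma'=\zeta$. The right side of \eqref{few} is less than $1/n$, so $\|E(\sigma')\|\le1/2$. If $\sigma'=\zeta$, then $X_r(\zeta)\ge I/2$. Otherwise Lemma \ref{lem:repair} applies as before.
\end{IEEEproof}

Define $H_{k+1}=\exp(H_k^{1/3})$. We fix $H_0$ so large that, in addition,
\begin{equation}\label{ladder}
H_{k+1}^{1/3}\ge H_k,\quad H_{k+1}^{1/6}\ge\exp(H_k^{1/6}),\quad\sum_k2H_k^{-1/2}\le\frac12.
\end{equation}
Call $X_r$ {\em steep} if $\|\re X_r\|\le4\delta^{-1}H_0v_r$. By the definitions, an iterate that is $h$-flat for some $h>0$ is either $H_0$-flat or steep. The next lemma reaches one of these two states without running the Brownian motions.

\begin{lemma}\label{lem:return}
Suppose that $v_r>0$ and $\tau((\re X_r)^2)\le\Lambda v_r^2$. Then some $X_s$ with $r<s\le r+C\log(2+\Lambda)$ is $H_0$-flat or steep.
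\end{lemma}
\begin{IEEEproof}
Take $v_r=1$. Let $[\alpha_s,\beta_s]$ be the smallest interval for which $\alpha_sV_s\le\re X_s\le\beta_sV_s$. We have $\|X_r^{-1}\|\le1/\delta$. By \eqref{inv} and Jensen's inequality,
\[
\tau(|\im(X_r^{-1})|)\ge\delta\,\tau((X_r^*X_r)^{-1})\ge\frac{\delta}{\Lambda+\delta^{-2}}.
\]
Hence $\beta_{r+1}-\alpha_{r+1}\le2\delta^{-3}(\Lambda+\delta^{-2})$.

Now let $\tilde V=|\im(X_s^{-1})|$. By \eqref{inv}, the matrices
\[
U_1=\re(X_s^{-1})-\alpha_s\tilde V,\qquad U_2=\beta_s\tilde V-\re(X_s^{-1})
\]
are positive semidefinite, and their sum is $(\beta_s-\alpha_s)\tilde V$. By \eqref{doeblin}, $\cK_s(U_j)\ge\delta\,\tau(U_j)V_{s+1}/\tau(\tilde V)$. It follows that
\[
\beta_{s+1}-\alpha_{s+1}\le(1-\delta)(\beta_s-\alpha_s).
\]
After $O(\log(2+\Lambda))$ steps the interval has length at most one. If it contains zero, then $\|\re X_s\|\le v_s/\delta$ and $X_s$ is steep. If not, $\re(X_s^{-1})$ is definite, and by \eqref{doeblin} $X_{s+1}$ is $h$-flat for some $h>0$.
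\end{IEEEproof}

It remains to pass from a steep iterate to a flat one with a probability that does not depend on $n$.

\begin{lemma}\label{lem:entry}
There are constants $c_0,\Lambda_0>0$ with the following property. If $X_r(\sigma)$ is steep at a stopping time $\sigma<\zeta$, then there is a stopping time $\sigma'\in[\sigma,\zeta)$ at which $\tau((\re X_r)^2)\le\Lambda_0v_r^2$. Moreover, $X_{r+1}(\sigma')$ is $H_0$-flat with probability at least $c_0$.
\end{lemma}
\begin{IEEEproof}
Put $v_*=\delta^2/32$ and $\gamma=\delta^3/10$. Normalize so that $\im X_r>0$ and $v_r(\sigma)=(1+v_*)/2$. Consider
\[
S=\tau(X_r),\qquad F_\pm=F_{\pm\gamma}(X_r),\qquad W=S-\tfrac\delta2F_-.
\]
By steepness and Lemma \ref{lem:soft}, their real parts at $\sigma$ are bounded by a constant. For a large number $\lambda$, let $\sigma'$ be the first time after $\sigma$ at which
\[
v_r\in\{v_*,1\},\ \mbox{ or }\ \re S=\lambda,\ \mbox{ or }\ \max_\pm|\re F_\pm|=4\lambda/\delta.
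\]
Then $\sigma'<\zeta$. On $[\sigma,\sigma']$, Lemma \ref{lem:soft} gives
\[
0\le\im F_\pm\le2/\delta,\qquad0\le\im W\le1-\delta^2/4.
\]
Thus $W$ is confined to a narrower strip than the one available to $S$. The process $S$ runs until it reaches the real axis, so the lower strip estimate applies to it. With $c,C$ independent of $\lambda$, we obtain the following.
\begin{itemize}
\item[a)] The probability that $\re S$ reaches $\lambda$ before $v_r$ leaves $(v_*,1)$ is at least $ce^{-\pi(1+\delta^2/16)\lambda}$.
\item[b)] The probability that $\max_\pm|\re F_\pm(\sigma')|=4\lambda/\delta$ is at most $Ce^{-2\pi\lambda}$.
\item[c)] The probability that $\re W(\sigma')\ge(1-\delta^2/8)\lambda$ is at most $Ce^{-\pi(1+\delta^2/8)\lambda}$.
\end{itemize}
For large $\lambda$, the event in a) occurs without those in b) and c) with probability at least $c_0=\frac c2e^{-\pi(1+\delta^2/16)\lambda}$. In that case $\re S(\sigma')=\lambda$, and so
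\[
\re F_-(\sigma')>\delta\lambda/4,\qquad\re F_+(\sigma')\le4\lambda/\delta.
\]
Let $a=\delta\lambda/8$. By \eqref{chernoff}, the spectral projection of $\re X_r(\sigma')$ outside $[a,5\lambda/\delta]$ has trace at most $Ce^{-\gamma a}$. For large $\lambda$ this is less than $(v_*/a)^2$. Let $A$ be obtained from $\re X_r(\sigma')$ by moving each eigenvalue to the nearest point of that interval. Lemma \ref{lem:repair}, with $\kappa=40/\delta^2$, shows that $X_{r+1}(\sigma')$ is $H_0$-flat if $\lambda$ is large enough. Fix such a $\lambda$.

Finally, for every outcome we have $v_r(\sigma')\ge v_*$ and $\tau(e^{\pm\gamma\re X_r(\sigma')})\le e^{\gamma(4\lambda/\delta+1)}$. This gives $\Lambda_0$.
\end{IEEEproof}

We can now complete the answer to Problem \ref{problem}.

\begin{thm}\label{thm:upper}
For every $\Delta<\infty$ there are $C,c>0$ with the following property. Consider a classical system with strictly positive kernel, or a positivity improving quantum system with uniform marginals, of size at most $n$ and projective diameter at most $\Delta$. For every Cauchy start,
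\begin{equation}\label{main}
\mP(\nu>\log^*n+k)\le Ce^{-ck},\qquad k\ge0.
\end{equation}
For classical systems, \eqref{main} also holds when $Y$ has independent centered Gaussian entries with arbitrary positive variances. In both settings, the iteration converges projectively to the positive solution from Lebesgue almost every Hermitian $Y$.
\end{thm}
\begin{IEEEproof}
Let $j_*$ be the least $j\ge0$ with $H_{j+1}\ge n$. By \eqref{ladder}, $j_*\le\log^*n$. We proceed in rounds. Each round begins with a stopping time $\sigma<\zeta$, an index $r$, and a {\em grade} $j\in\{-1,0,\dots,j_*\}$. Grade $-1$ asserts that $X_r(\sigma)$ is steep, and grade $j\ge0$ asserts that it is $H_j$-flat. By Lemma \ref{lem:return}, we can begin at $\sigma=0$ with grade $-1$ or $0$ and index
\[
r_0\le1+C\log(2+\Lambda),\qquad\Lambda=\tau(\cK(Y_0)^2)/v_1(0)^2.
\]

At grade $-1$ we apply Lemma \ref{lem:entry}. The round succeeds if $X_{r+1}(\sigma')$ is $H_0$-flat, which gives grade $0$. Otherwise Lemma \ref{lem:return} restores grade $-1$ or $0$ after a bounded increase of $r$.

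At grade $j\ge0$ we apply Lemma \ref{lem:boost} with $h=H_j$. For $j<j_*$, success means grade $j+1$ at index $r+1$. For $j=j_*$, success means $\sigma'=\zeta$, and the procedure ends with $\nu\le r$. After a failure, $X_{r+1}(\sigma')$ is $H_j^{1/3}$-flat. By \eqref{ladder} this gives grade $j-1$ if $j\ge1$, and it gives grade $-1$ or $0$ if $j=0$.

Thus every success but the last raises both the index and the grade by one. A failure raises the index by at most a constant and lowers the grade by at most one. If there are $f$ failures, then
\[
\nu\le r_0+j_*+1+Cf.
\]
From the beginning of any round, the probability of no further failure is at least $c_0/2$, by \eqref{ladder}. Hence $\mP(f\ge k)\le(1-c_0/2)^k$, and
\begin{equation}\label{general}
\mP\big(\nu>\log^*n+C\log(2+\Lambda)+k\big)\le Ce^{-ck}.
\end{equation}
For a Cauchy start $\Lambda=0$, which proves \eqref{main}. Choosing the $b_j$ to span the Hermitian elements shows that $\nu<\infty$ almost everywhere. Birkhoff's theorem then gives convergence.

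Finally, consider a Gaussian start for a classical system. This class of starts is preserved by the normalization. After rescaling, $q_jY_j=e_jg_j$, where $g$ is a standard Gaussian vector and $e$ is a positive unit vector. Write $g=g^\perp+\xi e$, with $\xi$ standard Gaussian and independent of $g^\perp$. Then $Y=Y_0+\xi b$ with $b>0$, and
\[
\cK(b)_i=\sum_jK_{ij}e_j^2\ge\delta,\qquad{\mathbb E}\,\cK(Y_0)_i^2\le\sum_jK_{ij}^2e_j^2\le1.
\]
Thus ${\mathbb E}\Lambda\le\delta^{-2}$. The standard Gaussian density is at most twice the standard Cauchy density. So \eqref{general} holds conditionally on $Y_0$, with an extra factor of two. Markov's inequality for $\Lambda$ now gives \eqref{main}.
\end{IEEEproof}

\begin{remark}
Fix $\Delta>0$. By Theorems \ref{thm:lower} and \ref{thm:upper} and Remark \ref{rem:embed}, the worst-case median of $\nu$ over Cauchy starts is $\log^*n+O(1)$, for classical and quantum systems alike. The same holds for every fixed quantile in $(0,1)$.
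\end{remark}

\section{Illustrative examples}\label{sec:examples}
The proof of Theorem \ref{thm:upper} uses the fact that the start lies on the boundary of a half-plane domain preserved by a cycle of the iteration. In the following two examples this structure is absent. Convergence to the positive solution then fails on an open set, even for kernels arbitrarily close to a constant.

\subsection{Complex initial data}
Take five states, uniform marginals, and $K_{jl}=1+2\epsilon\cos(2\pi(j-l)/5)$ with $0<\epsilon<1/2$. Let $e_k(j)=e^{2\pi\ii jk/5}$. The map $\cK=\cK^*$ fixes $e_0$, multiplies $e_{\pm1}$ by $\epsilon$, and annihilates $e_{\pm2}$. Starting from $Y=e_1$ we find $X_1=\epsilon e_1$ and $X_2^{-1}=e_1$, so $e_1$ is a fixed point.

A perturbation of $Y$ perturbs $X_1$ within the span of $e_{-1},e_0,e_1$. To first order, it therefore perturbs $X_1^{-1}$ within the span of $e_{-3}=e_2$, $e_{-2}$ and $e_{-1}$. The next step keeps only $e_{-1}$, which is the direction of $X_2$ itself. The induced map on complex projective space thus has zero derivative at $e_1$. Consequently, an open set of complex starts converges to this nonreal solution.

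\subsection{Three marginals}
On $\{-1,1\}^3$ take uniform marginals and the kernel $K(s)=1+\epsilon s_1s_2s_3$, with $0<\epsilon<1$. The scheme updates three factors in turn. It replaces $y_1(s_1)$ by the reciprocal of the average of $K(s)y_2(s_2)y_3(s_3)$ over $s_2,s_3$, and continues cyclically. If $y_j$ is proportional to $1+m_js_j$, the update is
\[
(m_1)_{\rm next}=-\epsilon\,m_2m_3.
\]
On the open set of real starts where all $|m_j|>2/\epsilon$, each new value has more than twice the modulus of either of the other two. The factors never become definite, and the coupling tends to $(1+s_1s_2s_3/\epsilon)/8$. This has the required marginals, but four of its entries are negative.

\section{Concluding remarks}
The insensitivity to sign observed in \cite{CGP} extends to strictly positive classical systems and to positivity improving quantum systems with uniform marginals, but not with a dimension-free number of steps. At fixed projective diameter, the worst-case delay for a Cauchy start is $\log^*n$, up to an additive constant at any fixed confidence level.

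We have not optimized the dependence of the constants on $\Delta$, and the lower bound is proved only for Cauchy starts. Kernels with zero entries, for which \eqref{doeblin} fails, and quantum systems with nonuniform marginals are not covered by the present argument.

\end{document}
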